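\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\To}{\Rightarrow}
\newcommand{\noi}{\medskip\noindent}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{A short proof of non-existence of Halfin-Whitt limits for
serve-the-longest-queue with equal buffers and suitably batched arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atar and Saha showed that for a two-class queue in the Halfin-Whitt regime, with equal
buffers and serve-the-longest-queue scheduling, the arrival processes can be chosen so that
the diffusion limit reflects along either coordinate axis. Hence a limit need not exist.
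We give a short, self-contained proof, based on a pathwise inequality and free of large
deviation estimates. Within their model (exponential service, buffers of order $n^{1/2}$,
initially empty queues), it covers any number $N\ge2$ of classes and arbitrary first and
second order data. It suffices to deliver the arrivals of one class in periodic batches.
\end{abstract}

\section{Introduction}\label{sec1}

This note concerns a many-server queue with several customer classes and buffers of a common
size, scheduled by the {\it serve-the-longest-queue} (SLQ) rule, in the {\it Halfin-Whitt}
heavy traffic regime. The main result of Atar and Saha \cite[Theorem 1]{AS} is that, with two
classes, the direction in which the diffusion limit reflects off the buffer constraint can be
changed without changing the first and second order data. Our aim is to prove this result
more simply.

The proof in \cite{AS}, the only one we know of, treats one set of parameter values. One
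class arrives in periodic batches, and the other follows a deterministic pattern confined
to the second half of each period. Losses of the second class are ruled out by means of the
Markov property, a sample path large deviation estimate and a union bound over the periods.
The passage to the limit is then sketched. It draws on the companion paper \cite{AS-nash} for
state space collapse, for the fluid limit, and for the removal of a stopping time.

We keep from \cite{AS} the idea of batching one class so that it suffers all the losses.
Two observations shorten the rest. First, under SLQ, the total excess of the queues over a
level is dominated by a single-server queue. Taking the level just above one of the queues
gives state space collapse, and taking it just below the buffer size shows that the longest
queue retreats from the boundary between batches. Second, the batches may be taken large
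compared with the local fluctuations of the primitives, yet negligible at diffusion scale.
All periods are then handled at once, by the functional central limit theorem alone.
No result of \cite{AS} or \cite{AS-nash} is used, and the remaining classes need no special
pattern. The argument is the same for all parameter values and any number of classes, so we
present it in that generality.

The tools are classical. The single-server bound is a form of Lindley's recursion \cite{Lin}.
Excess sums are the test functions of weak majorization \cite{MO}, an ordering long used in
pathwise comparisons of parallel queues with finite buffers; see \cite{STC}. Proving state
space collapse by treating short and long time intervals separately goes back to Reiman
\cite{Rei}, and is also done in \cite{AS-nash}. As in \cite{AS}, the limit is identified
through the Skorohod map. Section \ref{sec2} contains the model, the theorem and its proof.
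We do not address the result of \cite{AS} on conventional heavy traffic, or the problem on
renewal arrivals posed there.

\medskip

Our notation is as follows. On $\R^N$, $\|\cdot\|$ is the $\ell_1$ norm, $\be_i$ is the $i$th
unit vector, and $1\cdot x=\sum_ix_i$. The identity function on $[0,\infty)$ is $\iota$.
For a path $f$ we put $f[s,t]=f(t)-f(s)$, $\|f\|_T=\sup_{t\le T}\|f(t)\|$ and
\[
w_T(f,\theta)=\sup\{\|f[s,t]\|:0\le s\le t\le T,\ t-s\le\theta\}.
\]
Paths are cadlag, and $\To$ is weak convergence, in the $J_1$ topology for processes.
We write $o_P(1)$ for random variables tending to zero in probability, and $O_P(1)$ for a
tight sequence. Recall that if $f^n$ converges weakly to a continuous process, then
$\|f^n\|_T=O_P(1)$, and $w_T(f^n,\theta_n)=o_P(1)$ whenever $\theta_n\to0$ (see \cite{Bil}).
A Brownian motion issued from zero, with drift $m$ and covariance $\Sigma$, is called an
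$(m,\Sigma)$-BM.

\section{Selecting the direction of reflection in the Halfin-Whitt regime}\label{sec2}

The model is that of \cite{AS}. The $n$th system has $n$ servers and $N\ge2$ classes. Each
class has its own buffer, of size
\begin{equation}\label{buf}
\beta^n=\lfloor\beta n^{1/2}\rfloor,
\end{equation}
where $\beta>0$. An arriving customer takes a free server if there is one. Failing that, it
joins its buffer, or is lost if that buffer is full. On completing a job, a server takes a
customer from a longest queue, unless all queues are empty. The rule for breaking ties will
play no role. Simultaneous arrivals are handled one at a time, in any order. Class-$i$ service
times are exponential with rate $\mu^n_i$, and the nominal arrival rate is $\la^n_i$, where
\[
\mu^n_i=\mu_i+n^{-1/2}\hat\mu_i+o(n^{-1/2}),\qquad
\la^n_i=n\la_i+n^{1/2}\hat\la_i+o(n^{1/2}).
\]
Here $\la_i,\mu_i>0$, $\hat\la_i,\hat\mu_i\in\R$, and the loads $\rho_i=\la_i/\mu_i$ sum to one.

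Let $Q^n_i$ and $\Psi^n_i$ be the numbers of class-$i$ customers waiting and in service, and
let $X^n=Q^n+\Psi^n$. The counting processes of arrivals, departures and losses, all starting
at zero, are $E^n_i$, $D^n_i$ and $R^n_i$. Thus
\begin{equation}\label{bal}
X^n=X^n(0)+E^n-D^n-R^n,\qquad D^n_i(t)=S_i\Big(\mu^n_i\int_0^t\Psi^n_i(u)du\Big),
\end{equation}
where the $S_i$ are unit-rate Poisson processes, independent of each other and of the initial
state. Set
\[
\hat X^n=\frac{X^n-n\rho}{n^{1/2}},\quad \hat\Psi^n=\frac{\Psi^n-n\rho}{n^{1/2}},\quad
\hat Q^n=\frac{Q^n}{n^{1/2}},\quad \hat R^n=\frac{R^n}{n^{1/2}},\quad
\hat\beta^n=\frac{\beta^n}{n^{1/2}}.
\]
We assume that $Q^n(0)=0$ and $\hat X^n(0)\To X_0$, so that $1\cdot X_0\le0$. Since no server
idles while a customer waits,
\begin{equation}\label{idle}
1\cdot\hat Q^n=(1\cdot\hat X^n)^+.
\end{equation}

Fix constants $\sigma_i\ge0$. Call a family of counting processes $\{E^n_i\}$ {\it admissible}
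if, for each $n$, they are independent of each other and of all other primitives, and
\begin{equation}\label{clt}
\hat E^n_i:=n^{-1/2}(E^n_i-\la^n_i\iota)\To\text{a $(0,\la_i\sigma_i^2)$-BM},
\qquad i=1,\ldots,N.
\end{equation}
As \eqref{clt} implies $n^{-1}E^n_i\To\la_i\iota$, these are the requirements placed on the
arrivals in \cite{AS}. Admissible families exist for all values of the data. Indeed, by the
functional central limit theorem for renewal processes \cite{Bil}, one may run at speeds
$\la^n_i$ independent renewal processes whose interarrival times have mean $1$ and variance
$\sigma_i^2$.

We turn to the limit processes. Let $W$ be a BM independent of $X_0$, with drift
$(\hat\la_i-\rho_i\hat\mu_i)_i$ and covariance ${\rm diag}(\la_i(\sigma_i^2+1))$, and let
\[
b_i(x)=-\mu_i\big(x_i-N^{-1}(1\cdot x)^+\big),\qquad x\in\R^N.
\]
For $k\in\{1,\ldots,N\}$, denote by $X^{(k)}$ the continuous solution of
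\begin{equation}\label{sde}
X(t)=X_0+W(t)+\int_0^tb(X(u))du-L(t)\be_k,\qquad 1\cdot X(t)\le N\beta,
\end{equation}
where $L$ is continuous and nondecreasing, starts at zero, and increases only when
$1\cdot X=N\beta$. Existence and uniqueness will come out of the proof below.
In \cite{AS} the drift of $W$ is written as $\hat\la$. This agrees with ours when $\hat\mu=0$,
as is the case in the example constructed there. When $\hat\mu\ne0$ the additional term is
needed whatever the arrivals, as \eqref{Y} below shows.

Theorem 1 of \cite{AS} asserts that, for $N=2$ and each $k$, some admissible family gives
$\hat X^n\To X^{(k)}$. It is contained in the following statement.

\begin{theorem}\label{th1}
In the model above, with buffer sizes \eqref{buf}, fix $k\in\{1,\ldots,N\}$ and any admissible
family $\{A^n_i\}$. There are positive constants $\tau_n=o(n^{-1/2})$ such that the arrival
processes
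\begin{equation}\label{batch}
E^n_k(t)=A^n_k\big(\tau_n\lfloor t/\tau_n\rfloor\big),\qquad E^n_i=A^n_i,\quad i\ne k,
\end{equation}
are admissible, and under them $\hat X^n\To X^{(k)}$.
\end{theorem}

If all $\sigma_i=0$, the choice $A^n_i(t)=\lfloor\la^n_it\rfloor$ makes the arrivals
deterministic, as they are in \cite{AS}.

To deduce that limits need not exist, apply \eqref{batch} with $k=1$ for odd $n$ and $k=2$ for
even $n$. The family obtained is admissible, and the two subsequential limits differ in law.
For the latter claim, note that $x_1(1)-x_1(0)-\int_0^1b_1(x(u))du$ equals $W_1(1)-L(1)$ at
$x=X^{(1)}$ and $W_1(1)$ at $x=X^{(2)}$. Equality in law would force $L(1)=0$ a.s., so the
solution without reflection would stay in $\{1\cdot x\le N\beta\}$ on $[0,1]$. This is
impossible, because by Girsanov's theorem its law on $[0,1]$ is equivalent to that of $X_0+W$.

\medskip

The SLQ rule enters the proof only through the next lemma, in which $n$ is fixed and dropped
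from the notation for processes. We discard the null event on which a departure coincides with
an arrival or with another departure. In particular, if a class-$i$ customer is lost at time
$t$, then $Q_i(t)=\beta^n$ and all servers are busy at $t$. Define
\[
U_i=\sum_{j\ne i}E_j-1\cdot D,\qquad U^*_i(s,t)=\sup_{s\le u\le t}U_i[u,t].
\]

\begin{lemma}\label{lem1}
For every class $i$ and all $0\le s\le t$, the following hold.
\begin{itemize}
\item[(i)] $\max_jQ_j(t)\le Q_i(t)+1+U^*_i(0,t)$.
\item[(ii)] If class $i$ has no arrivals in $(s,t]$, then for each integer $h\in[0,\beta^n]$,
\[
\max_jQ_j(t)\le\beta^n-h+\max\{Nh+U_i[s,t],\ U^*_i(s,t)\}.
\]
\end{itemize}
\end{lemma}

\noindent{\bf Proof:}
Consider the total excess $V=\sum_j(Q_j-\ell)^+$ over a level $\ell$. For (i), take
$\ell=Q_i+1$ and $s=0$, so that $V(s)=0$. For (ii), take $\ell=\beta^n-h$, so that $V(s)\le Nh$.

In both cases, during $(s,t]$, an arrival of a class $j\ne i$ raises $V$ by at most one, and
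no class-$i$ arrival raises it. Moreover, every departure changes $V$ to $(V-1)^+$. Indeed, if
$V>0$, the freed server draws from a queue that exceeds $\ell$, and $\ell$ is unchanged.
If $V=0$, then $V$ could grow only through a drop in $\ell$. This happens only in case (i),
when queue $i$ is drawn from. But then queue $i$ was a longest one, and afterwards all queues
are still at most $Q_i+1$.

If no departure in $(s,t]$ finds $V=0$, it follows that $V(t)\le V(s)+U_i[s,t]$. Otherwise,
let $u$ be the time of the last one that does. Then $V(u)=0$ and $V(t)\le U_i[u,t]$.
Both claims now follow from $\max_jQ_j\le\ell+V$.
\qed

\noi{\bf Proof of Theorem \ref{th1}:}
{\it Step 1: The period.}
Define $\hat A^n_i$ as in \eqref{clt}, and let
$\hat S^n_i(t)=n^{-1/2}(S_i(n\mu^n_it)-n\mu^n_it)$, which converges weakly to a $(0,\mu_i)$-BM.
For each $T\in\N$,
\[
\xi_n(T):=n^{-1/2}+\sum_i\big(w_T(\hat A^n_i,n^{-1/2})+w_T(\hat S^n_i,n^{-1/2})\big)=o_P(1).
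\]
Put
\[
\eps_n=\Big(\sum_{T\ge1}2^{-T}\,\EE\min\{\xi_n(T),1\}\Big)^{1/2},\qquad
\tau_n=\eps_nn^{-1/2}.
\]
Then $0<\eps_n\le1$, and $\eps_n\to0$ by dominated convergence. From now on fix $T\in\N$ and
write $\xi_n=\xi_n(T)$. Since $\EE\min\{\xi_n,1\}\le2^T\eps_n^2$, Markov's inequality gives
\begin{equation}\label{small}
\xi_n/\eps_n=o_P(1).
\end{equation}
The family \eqref{batch} inherits the independence properties of $\{A^n_i\}$, and it is
admissible because
\[
\|\hat E^n_k-\hat A^n_k\|_T\le w_T(\hat A^n_k,\tau_n)+n^{-1/2}\la^n_k\tau_n=o_P(1).
\]

\noi{\it Step 2: An a priori bound.}
The time change $I^n_i(t)=n^{-1}\int_0^t\Psi^n_i(u)du$ is nondecreasing and $1$-Lipschitz, and
starts at zero. Centering and scaling \eqref{bal}, we get $\hat X^n=Z^n-\hat R^n$, where
\begin{align}
Z^n_i&=Y^n_i-\mu^n_i\int_0^\cdot\big(\hat X^n_i(u)-\hat Q^n_i(u)\big)du,\label{Z}\\
Y^n_i&=\hat X^n_i(0)+\hat E^n_i-\hat S^n_i\circ I^n_i
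+n^{-1/2}(\la^n_i-n\rho_i\mu^n_i)\iota.\label{Y}
\end{align}
The coefficient of $\iota$ tends to $\hat\la_i-\rho_i\hat\mu_i$, and $\|Y^n\|_T=O_P(1)$. Let
\[
L^n=1\cdot\hat R^n,\qquad \Delta_n=\max_{i,j}\|\hat Q^n_i-\hat Q^n_j\|_T,\qquad
g(z)(t)=\sup_{s\le t}(1\cdot z(s)-N\beta)^+.
\]
We claim that, on $[0,T]$,
\begin{equation}\label{sand}
g(Z^n)\le L^n\le g(Z^n)+N(\Delta_n+n^{-1/2}).
\end{equation}
The lower bound holds because $L^n=1\cdot Z^n-1\cdot\hat X^n$ is nonnegative and
nondecreasing, and $1\cdot\hat X^n\le N\beta$. For the upper bound, suppose $L^n(t)>0$ and let
$s$ be the last loss time in $[0,t]$. At time $s$ all servers are busy and some buffer is full.
Hence $1\cdot\hat X^n(s)\ge N(\hat\beta^n-\Delta_n)$, and
$L^n(t)=L^n(s)\le1\cdot Z^n(s)-N(\hat\beta^n-\Delta_n)$. This proves \eqref{sand}.

Using only $\Delta_n\le\beta$, we obtain from \eqref{sand} and \eqref{Z} that, for $t\le T$,
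\[
\|\hat X^n\|_t\le2\|Z^n\|_t+N(\beta+1)
\le K\Big(1+\|Y^n\|_T+\int_0^t\|\hat X^n\|_u\,du\Big),
\]
where the constant $K$ does not depend on $n$. By Gronwall's lemma, $\|\hat X^n\|_T=O_P(1)$.
Since $\hat\Psi^n=\hat X^n-\hat Q^n$ and $\hat Q^n$ is bounded,
\begin{equation}\label{fluid}
\|n^{-1}\Psi^n-\rho\|_T=o_P(1).
\end{equation}
Consequently $\|\hat S^n_i\circ I^n_i-\hat S^n_i(\rho_i\,\cdot)\|_T=o_P(1)$, and
$\hat S^n_i(\rho_i\,\cdot)$ converges weakly to a $(0,\la_i)$-BM. As $T$ is arbitrary and the
primitives are independent,
\begin{equation}\label{Ylim}
Y^n\To X_0+W.
\end{equation}

\noi{\it Step 3: The queues equalize, and only class $k$ loses customers.}
For $0\le u\le t\le T$,
\begin{align*}
n^{-1/2}E^n_j[u,t]&=\hat E^n_j[u,t]+(\la_j+o(1))n^{1/2}(t-u),\\
n^{-1/2}D^n_j[u,t]&=(\hat S^n_j\circ I^n_j)[u,t]+(\la_j+o_P(1))n^{1/2}(t-u),
\end{align*}
where the second line uses \eqref{fluid}, and the error terms are uniform in $u$ and $t$.
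In $U^n_i$ all the rates $\la_j$ cancel except for $-\la_i$. So, with $c=\min_i\la_i/(2N)$,
there are events $\Omega_n$, of probability tending to one, on which
\begin{equation}\label{drift}
n^{-1/2}U^n_i[u,t]\le v^n_i(t-u)-Ncn^{1/2}(t-u)
\qquad\text{for all $i$ and $0\le u\le t\le T$},
\end{equation}
where $v^n_i(\theta)=\sum_{j\ne i}w_T(\hat E^n_j,\theta)+\sum_jw_T(\hat S^n_j,\theta)$.

Insert \eqref{drift} in Lemma \ref{lem1}(i), and distinguish $t-u\le n^{-1/4}$ from
$t-u>n^{-1/4}$. On $\Omega_n$ this gives
\[
\Delta_n\le n^{-1/2}+\max_i\max\{v^n_i(n^{-1/4}),\ v^n_i(T)-Ncn^{1/4}\}.
\]
Since $v^n_i(n^{-1/4})=o_P(1)$ and $v^n_i(T)=O_P(1)$, we have the state space collapse
\begin{equation}\label{ssc}
\Delta_n=o_P(1).
\end{equation}

Next, stay on $\Omega_n$, let $C=2\max_i\la_i$, and take $n$ so large that
$c\eps_n\le\hat\beta^n$ and $\max_i\la^n_i\le Cn$. Fix $i\ne k$. For $t\in[0,T]$, let
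$s=\tau_n\lfloor t/\tau_n\rfloor$ be the start of the current period, and let
$r=n^{1/2}(t-s)\in[0,\eps_n)$. Class $k$ has no arrivals in $(s,t]$, so Lemma \ref{lem1}(ii)
applies to that class with $h=\lfloor cn^{1/2}r\rfloor$. By \eqref{drift}, both
$Nh+U^n_k[s,t]$ and $U^{n,*}_k(s,t)$ are at most $n^{1/2}v^n_k(\tau_n)$. The batched stream does
not appear in $v^n_k$, and therefore $v^n_k(\tau_n)\le\xi_n-n^{-1/2}$. We conclude that
\begin{equation}\label{late}
\hat Q^n_i(t)\le\hat\beta^n-cr+\xi_n.
\end{equation}

This bound is effective late in the period. For the early part we use the room left by the
preceding period. Letting $r\uparrow\eps_n$ in \eqref{late} for that period gives
$\hat Q^n_i(s-)\le\hat\beta^n-c\eps_n+\xi_n$. The same holds for $s=0$, with $Q^n(0-)=0$.
As $t-s<n^{-1/2}$, the number of class-$i$ arrivals in $[s,t]$ is at most $n^{1/2}(Cr+\xi_n)$.
Hence
\begin{equation}\label{early}
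\hat Q^n_i(t)\le\hat\beta^n-c\eps_n+Cr+2\xi_n.
\end{equation}
Averaging \eqref{late} and \eqref{early} with weights $C/(C+c)$ and $c/(C+c)$ eliminates $r$:
\[
\|\hat Q^n_i\|_T\le\hat\beta^n-\frac{c^2}{C+c}\,\eps_n+2\xi_n.
\]
By \eqref{small}, the right side is less than $\hat\beta^n$ with probability tending to one,
and then buffer $i$ is never full on $[0,T]$. Thus, with probability tending to one,
\begin{equation}\label{noloss}
\hat R^n=L^n\be_k\quad\text{on }[0,T].
\end{equation}

\noi{\it Step 4: The limit.}
Let $\Gamma(z)=z-g(z)\be_k$, and note that $\|\Gamma(z)-\Gamma(z')\|_t\le2\|z-z'\|_t$ for all
$t$. Let $\kappa$ be a Lipschitz constant for $b$. For each cadlag path $y$, Picard iteration
yields a unique solution $x=\Phi(y)$ of $x=\Gamma(y+\int_0^\cdot b(x(u))du)$, measurable in
$y$. By Gronwall's lemma, every cadlag path $x$ satisfies
\begin{equation}\label{stab}
\|x-\Phi(y)\|_T\le e^{2\kappa T}\Big\|x-\Gamma\Big(y+\int_0^\cdot b(x(u))du\Big)\Big\|_T.
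\end{equation}
Taking $x=\Phi(y')$ shows that $\Phi$ is Lipschitz in $\|\cdot\|_T$ for every $T$, and so it is
$J_1$-continuous at continuous paths.

Skorohod's lemma \cite[Lemma 3.6.14]{KS} states that, for continuous $\psi$ with $\psi(0)\ge0$,
the function $L(t)=\sup_{s\le t}(-\psi(s))^+$ is the only continuous nondecreasing function that
starts at zero, keeps $\psi+L\ge0$, and increases only when $\psi+L=0$. Applied to
$\psi=N\beta-1\cdot(X_0+W+\int_0^\cdot b(X(u))du)$, it shows that \eqref{sde} is equivalent to
$X=\Phi(X_0+W)$. Hence $X^{(k)}$ is well defined and equals $\Phi(X_0+W)$.

Finally, \eqref{idle} gives $\|\hat Q^n_i-N^{-1}(1\cdot\hat X^n)^+\|_T\le\Delta_n$. Combining
this with \eqref{Z}, \eqref{ssc}, $\mu^n_i\to\mu_i$ and $\|\hat X^n\|_T=O_P(1)$, we get
\[
\Big\|Z^n-Y^n-\int_0^\cdot b(\hat X^n(u))du\Big\|_T=o_P(1).
\]
By \eqref{sand}, \eqref{ssc} and \eqref{noloss}, also $\|\hat X^n-\Gamma(Z^n)\|_T=o_P(1)$.
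Thus \eqref{stab} yields $\|\hat X^n-\Phi(Y^n)\|_T=o_P(1)$, for every $T\in\N$. By \eqref{Ylim}
and the continuous mapping theorem, $\hat X^n\To\Phi(X_0+W)=X^{(k)}$.
\qed

\end{document}
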